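# ADAPTIVE PARAMETER ESTIMATION BY ANALYTIC CENTERS: A SHORT CONVERGENCE PROOF UNDER EXPLICIT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Afkhamie and Luo [1] stated that their *analytic center* estimator has mean-squared error $O(1/n)$ under persistent excitation and i.i.d. noise. We give a short proof, based on the Cauchy–Schwarz inequality and one scalar recursion. We assume centered noise of finite variance, no forgetting, a mild bound on input growth, and a restriction on the two design parameters. The statement in [1] does not list these assumptions, and we show that it is false if any of the last three is dropped. Our bound on the slack parameter is best possible. Neither the noise nor the least-squares solution has to be bounded.

## 1. INTRODUCTION

Let observations be generated by the linear model

$$y_i=\mathbf x_i^T\mathbf w_*+v_i,\qquad i=1,2,\ldots$$

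The aim is to recover $\mathbf w_*\in\Re^M$. We treat the inputs $\mathbf x_i\in\Re^M$ as given (for random inputs see Remark 3). The noise terms $v_i$ are i.i.d. with mean zero and variance $\nu^2<\infty$. Put

$$\mathcal F_n(\mathbf w)=\sum_{i=1}^n(y_i-\mathbf x_i^T\mathbf w)^2,\qquad \mathbf A_n=\sum_{i=1}^n\mathbf x_i\mathbf x_i^T,\qquad \mathbf p_n=\sum_{i=1}^n\mathbf x_iy_i,$$

which corresponds to the forgetting factor $\lambda=1$, and write $\|\mathbf u\|_{\mathbf A}^2=\mathbf u^T\mathbf A\mathbf u$. When $\mathbf A_n$ is invertible, the least-squares solution is $\hat{\mathbf w}_n=\mathbf A_n^{-1}\mathbf p_n$, and

$$\mathcal F_n(\mathbf w)=\min\mathcal F_n+\|\mathbf w-\hat{\mathbf w}_n\|_{\mathbf A_n}^2.\tag{1.1}$$

Since $\hat{\mathbf w}_n-\mathbf w_*=\mathbf A_n^{-1}\sum_{i\le n}\mathbf x_iv_i$, the error $N_n=\|\hat{\mathbf w}_n-\mathbf w_*\|_{\mathbf A_n}^2$ has mean

$$E N_n=\nu^2\sum_{i=1}^n\mathbf x_i^T\mathbf A_n^{-1}\mathbf x_i=M\nu^2.\tag{1.2}$$

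Analytic center estimators for bounded noise were analyzed by Bai, Fu, Tempo and Ye [2]. Afkhamie and Luo [1] use the center of a sublevel set of $\mathcal F_n$ intersected with a ball. They outline a route to the rate $O(1/n)$ through three lemmas, with proofs omitted. That route assumes a bound on $\hat{\mathbf w}_n$, transfers it to the centers, and then estimates the Newton decrement. The method is developed further in [3, 4], and [3] reports an $O(1/n)$ convergence theorem. We have not had access to the full texts of [3, 4], so our comparison is with the route in [1].

The proof below needs none of those three steps. It follows one number, the gap between the current level and $\min\mathcal F_n$, and shows that its mean stays bounded. Tracking this gap is a classical idea from the method of centers of Huard [5] and Renegar [6].

Theorem 1 of [1] cannot be proved exactly as printed. That paper announces two conditions but states only one, and it does not say how the slack parameter must be chosen. After recalling the algorithm in Section 2, we supply explicit conditions and prove the theorem under them in Section 3. Section 4 gives counterexamples to the unrestricted statement.

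## 2. ALGORITHM IPM

Fix $\beta>0$ and $R>0$. For a level $\tau_n$, define the slacks and the barrier

$$s_1=\tau_n-\mathcal F_n(\mathbf w),\qquad s_2=R^2-\|\mathbf w\|^2,\qquad \phi_n=-\log s_1-\log s_2.$$

The minimizer of $\phi_n$ is the analytic center of $\Omega_n=\{\mathbf w\mid s_1\ge0,\ s_2\ge0\}$. The Hessian is

$$\nabla^2\phi_n=\frac{\nabla\mathcal F_n\nabla\mathcal F_n^T}{s_1^2}+\frac{2\mathbf A_n}{s_1}+\frac{4\mathbf w\mathbf w^T}{s_2^2}+\frac{2\mathbf I}{s_2}.\tag{2.3}$$

The algorithm of [1], where the level is written both as $\tau_n$ and as $\tau_n^2$, runs as follows.

**Step 1: Initialization.** Take $\mathbf w_0=\mathbf 0$ and $\mathbf H_0=2\mathbf I/R^2$, the value of (2.3) with no data.

**Step 2: Updating.** On receiving $(\mathbf x_n,y_n)$, set

$$r_n=\max\Big\{\frac1n,\ \|\nabla\mathcal F_n(\mathbf w_{n-1})\|_{\mathbf H_{n-1}^{-1}}\Big\},\qquad \tau_n=\mathcal F_n(\mathbf w_{n-1})+\beta r_n.$$

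**Step 3: Centering.** Set $\mathbf w_n=\arg\min\phi_n$ and $\mathbf H_n=\nabla^2\phi_n(\mathbf w_n)$. □

Both slacks are positive at $\mathbf w_{n-1}$, so the center exists. As in the analysis of [1], $\mathbf w_n$ is the exact center. Approximate centering is covered in Remark 2.

Let $\alpha_n=s_1/s_2>0$, evaluated at $\mathbf w_n$. The equation $\nabla\phi_n(\mathbf w_n)=\mathbf 0$ reads

$$\nabla\mathcal F_n(\mathbf w_n)=-2\alpha_n\mathbf w_n,\qquad\text{that is,}\qquad(\mathbf A_n+\alpha_n\mathbf I)\mathbf w_n=\mathbf p_n.\tag{2.4}$$

Thus $\mathbf w_n$ is a ridge estimate [7] with a data-dependent penalty. To our recollection this interpretation already appears in [3, 4].

## 3. CONVERGENCE ANALYSIS

We use three conditions. The first is that of [1].

**Condition 1** Weak Persistent Excitation. *For some $n_0$ and $\sigma>0$, we have $\mathbf A_n\succeq\sigma n\mathbf I$ whenever $n>n_0$.*

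**Condition 2** Input Growth. *There is a constant $L$ such that, for each fixed $j$,*

$$\|\mathbf x_{n+1}\|^2+\cdots+\|\mathbf x_{n+j}\|^2\le Ln\quad\text{for all large }n.$$

**Condition 3** Design Parameters. *For some $t$ with $\|\mathbf w_*\|<t<R$ we have $\beta<B(t)$, where*

$$B(t)=\min_{0<z<t}\Big(2+\frac{t\,(R^2-z^2)}{2z^2(t-z)}\Big)^{1/2}.$$

Condition 2 holds if the inputs have bounded average power, and also if $\|\mathbf x_n\|^2=o(n)$. Condition 3 holds if $R>\|\mathbf w_*\|\max\{1,\beta/\sqrt3\}$ (Remark 1).

The quantity we follow is the gap

$$D_n=\tau_n-\min\mathcal F_n.$$

Fix $n>n_0$ and drop the index from $\mathbf A_n,\mathbf H_n,\mathbf w_n,\hat{\mathbf w}_n,\alpha_n,D_n,N_n$. Put

$$\mathbf g=\nabla\mathcal F_n(\mathbf w),\qquad b=\|\mathbf w-\hat{\mathbf w}\|_{\mathbf A}^2,\qquad s=\tau_n-\mathcal F_n(\mathbf w).$$

By (1.1), $D=b+s$. Apart from the new sample and the floor in $r_{n+1}$, the next gap would be $b+\beta\|\mathbf g\|_{\mathbf H^{-1}}$. The lemma shows that this is at most a fixed fraction of $D$, up to the least-squares error.

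**Lemma 1** *Under Conditions 1 and 3 there are nonrandom constants $\rho\in[\frac12,1)$ and $C$ such that, for all $n>n_0$,*

$$b+\beta\|\mathbf g\|_{\mathbf H^{-1}}\le\rho D+CN.$$

*Proof.* Write $B=B(t)$, $\theta=\|\mathbf w_*\|/t<1$ and $z=\|\mathbf w\|$, so that $s=\alpha(R^2-z^2)$. We take $\rho=\frac12(1+\beta/B)$ and $C=(1+\beta^2)/(1-\theta)^2$. By (1.1) and (2.4),

$$\mathbf g=2\mathbf A(\mathbf w-\hat{\mathbf w})=-2\alpha\mathbf w.\tag{3.5}$$

If $\mathbf g=\mathbf 0$, then $b=0$ and there is nothing to prove. Otherwise $b,z>0$. Cauchy–Schwarz, applied to the two forms of $\mathbf g$, gives $\mathbf g\mathbf g^T\preceq4b\mathbf A$ and $\mathbf g\mathbf g^T\preceq4\alpha^2z^2\mathbf I$. So (2.3) yields

$$\mathbf H=\frac{2\mathbf g\mathbf g^T}{s^2}+\frac{2\mathbf A}{s}+\frac{2\alpha\mathbf I}{s}\succeq Q\,\frac{\mathbf g\mathbf g^T}{s^2},\qquad Q=2+\frac s{2b}+\frac s{2\alpha z^2}.$$

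Evaluating both quadratic forms at $\mathbf H^{-1}\mathbf g$ gives $\|\mathbf g\|_{\mathbf H^{-1}}\le s/\sqrt Q$.

*Case 1: $b\le\alpha z(t-z)$.* Then $0<z<t$ and

$$Q\ge2+\frac{R^2-z^2}{2z(t-z)}+\frac{R^2-z^2}{2z^2}=2+\frac{t\,(R^2-z^2)}{2z^2(t-z)}\ge B^2.$$

Also $b\le\alpha(R+z)(R-z)=s$, so $s\ge D/2$. Hence

$$b+\beta\|\mathbf g\|_{\mathbf H^{-1}}\le D-(1-\beta/B)s\le\rho D.$$

*Case 2: $b>\alpha z(t-z)$.* By (3.5) and Cauchy–Schwarz,

$$\begin{aligned}b&=\alpha\mathbf w^T(\mathbf w_*-\mathbf w)+(\hat{\mathbf w}-\mathbf w)^T\mathbf A(\hat{\mathbf w}-\mathbf w_*)\\&\le\alpha z(\theta t-z)+\sqrt{bN}\ \le\ \theta b+\sqrt{bN}.\end{aligned}$$

Thus $b\le N/(1-\theta)^2$. Since $Q\ge s/(2b)$,

$$b+\beta\|\mathbf g\|_{\mathbf H^{-1}}\le b+\beta\sqrt{2sb}\le\frac s2+(1+\beta^2)b\le\rho D+CN.\qquad\square$$

**Theorem 1** *Let $\lambda=1$, let Conditions 1–3 hold, and let the noise be i.i.d. with mean zero and finite variance. Then the estimates of Algorithm IPM satisfy*

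$$E\big(\|\mathbf w_*-\mathbf w_n\|^2\big)=O\Big(\frac1n\Big).$$

*Proof.* For $n>n_0$ let $d_n=E(D_n+N_n)$. Each $d_n$ is finite: since $\|\mathbf w_{n-1}\|<R$ and $\mathbf H_{n-1}\succeq2\mathbf I/R^2$, the gap $D_n\le\tau_n$ grows at most quadratically in $v_1,\ldots,v_n$. The triangle inequality and $b\le D$ give

$$\sigma n\,E\|\mathbf w_n-\mathbf w_*\|^2\le E\|\mathbf w_n-\mathbf w_*\|_{\mathbf A_n}^2\le2d_n.\tag{3.6}$$

It therefore suffices to show that $d_n$ is bounded.

Let $\mathbf x=\mathbf x_{n+1}$, $e=y_{n+1}-\mathbf x^T\mathbf w$ and $h_n=\mathbf x^T\mathbf A^{-1}\mathbf x$. Then $\nabla\mathcal F_{n+1}(\mathbf w)=\mathbf g-2e\mathbf x$, and $\mathbf H\succeq2\mathbf A/D$ by (2.3). Hence

$$r_{n+1}\le1+\|\mathbf g\|_{\mathbf H^{-1}}+2|e|\,\|\mathbf x\|_{\mathbf H^{-1}}\le1+\|\mathbf g\|_{\mathbf H^{-1}}+e^2+h_nD.$$

Because $\min\mathcal F_{n+1}\ge\min\mathcal F_n$, Step 2 and Lemma 1 give

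$$D_{n+1}\le b+e^2+\beta r_{n+1}\le(\rho+\beta h_n)D+CN+(1+\beta)e^2+\beta.$$

The noise $v_{n+1}$ is centered and independent of $\mathbf w$. So, by Cauchy–Schwarz and (3.6),

$$Ee^2=\nu^2+E\big(\mathbf x^T(\mathbf w-\mathbf w_*)\big)^2\le\nu^2+2h_nd_n.$$

Taking expectations and using (1.2), we obtain

$$d_{n+1}\le(\rho+ah_n)\,d_n+c,\tag{3.7}$$

with $a=2+3\beta$ and $c=(C+1)M\nu^2+(1+\beta)\nu^2+\beta$.

Put $K=\exp(2aL/\sigma)$ and fix $j$ with $K\rho^j\le\frac12$. Conditions 1 and 2 give $h_n+\cdots+h_{n+j-1}\le L/\sigma$ for large $n$. Since $\rho+ah\le\rho\exp(2ah)$ for $h\ge0$, applying (3.7) $j$ times gives

$$d_{n+j}\le\tfrac12d_n+jKc\qquad\text{for all large }n.$$

Hence $d_n$ is bounded. □

The following remarks concern the scope of the theorem and are not used in its proof.

**Remark 1** (Size of $B$). With $\kappa=R^2/t^2>1$ and $u=z/t$,

$$B(t)^2=\min_{0<u<1}\Big[2+\frac{1+u}{2u^2}+\frac{\kappa-1}{2u^2(1-u)}\Big].$$

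As $u^2(1-u)\le\frac4{27}$, the bracket is at least $3+\frac{27}8(\kappa-1)>3\kappa$. At $u=\frac23$ it equals $\frac{27}8\kappa+\frac12<4\kappa$. Therefore

$$\sqrt3\,R/t<B(t)<2R/t.$$

The values $\beta=2$, $R=100$, $\|\mathbf w_*\|\approx1.75$ used in [1] thus meet Condition 3. The minimum above is concave in $\kappa$, hence continuous. So for $0<\|\mathbf w_*\|<R$, Condition 3 is equivalent to $\beta<B(\|\mathbf w_*\|)$.

**Remark 2** (Approximate centers). Suppose Step 3 returns $\tilde{\mathbf w}=\mathbf w+\boldsymbol\delta$ and the Hessian $\tilde{\mathbf H}$ there, where $\mathbf w$ is the exact center and $\|\boldsymbol\delta\|_{\mathbf H}\le\varepsilon\le\frac12$. Self-concordance of $\phi_n$ implies that $\tilde{\mathbf w}$ is interior and $\tilde{\mathbf H}\succeq(1-\varepsilon)^2\mathbf H$ [8, Theorem 2.1.1]. Since $\|\mathbf g\|_{\mathbf H^{-1}}\le s$ and $2\mathbf A\preceq s\mathbf H$, the values of $b$ and $\mathbf g$ at $\tilde{\mathbf w}$ satisfy

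$$\tilde b=b+\mathbf g^T\boldsymbol\delta+\|\boldsymbol\delta\|_{\mathbf A}^2\le b+2\varepsilon s,\qquad\|\tilde{\mathbf g}\|_{\tilde{\mathbf H}^{-1}}\le\frac{\|\mathbf g\|_{\mathbf H^{-1}}+\varepsilon s}{1-\varepsilon}\le\|\mathbf g\|_{\mathbf H^{-1}}+4\varepsilon s.$$

Lemma 1 therefore holds at $\tilde{\mathbf w}$ with $\rho+(2+4\beta)\varepsilon$ in place of $\rho$. All other steps in the proof of Theorem 1 hold at any interior point. So the theorem remains true for every fixed tolerance $\varepsilon<(1-\rho)/(2+4\beta)$.

**Remark 3** (Random inputs). If the inputs are independent of the noise, the theorem applies conditionally on them. Suppose in addition that Condition 1 and a bound on $\frac1n\sum_{i\le n}\|\mathbf x_i\|^2$ hold with nonrandom constants. Then every estimate in the proof is uniform in the inputs, and the rate holds unconditionally.

## 4. COUNTEREXAMPLES

Each example below satisfies Condition 1 and has bounded, centered i.i.d. noise. Each violates just one of our other assumptions, and the mean-squared error does not tend to zero.

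**Example 1: the bound on $\beta$ is sharp.** Take $M=1$, $x_i=1$, $v_i=0$, $w_*=m\in(0,R)$ and any $\beta\ge B(m)$. Let $z_0\in(0,m)$ attain the minimum defining $B(m)$. We show that $w_n\le z_0$ for all $n$.

By (2.3) and (2.4), for $n\ge1$ we have $0<w_n<m$, $D_n/n=\ell(w_n)$ and $H_n=\eta(w_n)$, where

$$\ell(z)=(m-z)^2+\frac{(m-z)(R^2-z^2)}z,\qquad\eta(z)=\frac{8z^2}{(R^2-z^2)^2}+\frac{2m}{(m-z)(R^2-z^2)}.$$

Also $H_0=\eta(0)$. Step 2 then gives, for $n\ge0$,

$$\ell(w_{n+1})\ge\psi(w_n),\qquad\psi(z)=(m-z)^2+\frac{2\beta(m-z)}{\sqrt{\eta(z)}}.$$

Both $\ell$ and $\psi$ are strictly decreasing. Moreover $\sqrt{\eta(z_0)}=2z_0B(m)/(R^2-z_0^2)$, so $\psi(z_0)\ge\ell(z_0)$. If $w_n\le z_0$, it follows that

$$\ell(w_{n+1})\ge\psi(w_n)\ge\psi(z_0)\ge\ell(z_0),$$

and hence $w_{n+1}\le z_0$. Since $w_0=0$, the claim follows by induction.

When $\beta>B(m)$, the failure persists for noise bounded by a sufficiently small constant. Such noise only replaces $m$ in these formulas by the uniformly close values $\hat w_n$ and $\hat w_{n+1}$. The strict inequality $\psi>\ell(z_0)$ on $[0,z_0]$ survives this change by continuity.

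For instance, $m=1$, $R=100$, $\beta=200$ fails, although the Newton decrement bound in Lemma 3 of [1] is then below $0.02$.

**Example 2: input growth must be restricted.** Take $M=2$, $v_i=0$, $\mathbf w_*=[1\ \ 1]^T$, $\beta=2$ and $R=100$. Let $\mathbf x_n=[0\ \ 1]^T$ for even $n$ and $\mathbf x_n=[k_n\ \ 0]^T$ for odd $n$, with $k_n\ge1$ chosen recursively.

Let $n$ be odd. By (2.4), the first coordinate of $\mathbf w_{n-1}$ is less than $1$. With the past fixed, we therefore have $r_n\to\infty$ as $k_n\to\infty$. The center maximizes $s_1s_2$, so comparison with $\mathbf w_{n-1}$ gives

$$\alpha_n=\frac{s_1s_2}{s_2^2}\ge\frac{\beta r_n\,(R^2-\|\mathbf w_{n-1}\|^2)}{R^4}.$$

Choose $k_n$ so large that $\alpha_n\ge n$. By (2.4), the second coordinate of $\mathbf w_n$ is then at most $\frac12$ for every odd $n$.

**Example 3: forgetting must be excluded.** Weight the $i$th terms of $\mathcal F_n$, $\mathbf A_n$ and $\mathbf p_n$ by $\lambda^{n-i}$, with $0<\lambda<1$. Take $M=1$, $x_i=1$, $w_*=0$, and $v_i=\pm1$ with equal probabilities. Then $A_n\le1/(1-\lambda)$, and $p_n=\lambda p_{n-1}+v_n$ satisfies $|p_n|\ge1$ with probability at least $\frac12$.

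The functions $\mathcal F_n$ and their derivatives are uniformly bounded on $[-R,R]$, and $H_{n-1}\ge2/R^2$. Hence $\tau_n\le T$ for some constant $T$. Either $|w_n|>R/2$ or $\alpha_n\le4T/(3R^2)$. Since $w_n=p_n/(A_n+\alpha_n)$, the error $Ew_n^2$ stays bounded away from zero.

## 5. CONCLUSIONS

Under Conditions 1–3, with no forgetting and centered i.i.d. noise of finite variance, the estimator of [1] attains the least-squares rate $O(1/n)$. The reason is that the gap $\tau_n-\min\mathcal F_n$ contracts up to terms of bounded mean. Excitation and i.i.d. noise alone are not enough. For $0<\|\mathbf w_*\|<R$, the requirement $\beta<B(\|\mathbf w_*\|)$ cannot be relaxed, even in the scalar case. Some limit on input growth is also needed, although we do not claim that Condition 2 is the weakest one.
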